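# A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR SMOOTHNESS MEASURES ON GRAPHS

Claude

*Autonomous unpublished manuscript*

The smoothness of labels on a graph is commonly measured by a quadratic form in the graph Laplacian. Xu [2010] showed that two such measures are asymptotically normal for bounded i.i.d. labels, under conditions on powers of the degrees up to the tenth. We give a short proof that quotes no limit theorem. It rotates the terms of the quadratic form into Gaussian variables and bounds a single remainder. The result is also stronger: for the unnormalized measure the third power of the degrees suffices, and for the normalized measure the second.

*AMS 2000 subject classifications:* 60F05, 68R10.
*Keywords and phrases:* graph Laplacian, quadratic form, central limit theorem, Gaussian interpolation.

## 1. Introduction.

Many methods for predicting labels on a network favor predictions that change little along edges. One can check whether this preference suits a dataset by comparing the smoothness of the observed labels with that of random ones. Xu [2010] proposed a $z$-score for this comparison and supported it with a central limit theorem. That proof starts from an inequality of Stein [1986] and requires several lemmas on fourth moments and multiple sums of degrees.

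The deduction can be shortened by applying a general normal approximation theorem to the edges, but the work then lies inside that theorem. Janson [1988] uses cumulants of all orders. The theorems of de Jong [1987] and Kelejian and Prucha [2001] on quadratic forms rest on martingale limit theory. Barbour et al. [1989] and Ross [2011] solve Stein's equation, bound the derivatives of the solution, and then control both a Taylor remainder and a covariance error. Zhu and Chen [2021] use Stein's method to treat binary labels on much denser graphs. Röllin [2013] replaces Stein's equation by interpolation, Gaussian integration by parts and a coupling. The proof below needs none of these tools. It uses one-variable calculus and the inequalities of Hölder and Bessel.

The underlying ideas have clear precedents. Gaussian interpolation goes back to Slepian [1962], and its form as a rotation is due to Maurey and Pisier (Pisier [1986]). Deleting neighborhoods in two steps comes from Barbour et al. [1989]. The closest argument we know is Proposition 3.1 of Zhang and Cheng [2014], which combines interpolation with neighborhood deletion and truncation to bound an error in terms of the maximal degree. Our Lemma 4.1 could also be deduced from Theorem 3.4 of Röllin [2013]. Our contribution is to reduce the whole proof of Xu's theorem to one identity and a short variance bound, treating both measures at once under weaker conditions.

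Section 2 fixes notation and states Xu's theorem, and Section 3 explains the approach. Section 4 contains the results. The complete proof of the main theorem consists of Lemmas 4.1 and 4.2 and the paragraph following Theorem 4.4. The Appendix concerns side results only.

## 2. Background.

Let $G$ be a simple undirected graph on $n$ nodes, with adjacency matrix $W=(w_{ij})$ and degrees $d_1,\dots,d_n$. As in Xu [2010], $w_{ij}\in\{0,1\}$ and no node is isolated, so $G$ has at least $n/2$ edges. With $D=\operatorname{diag}(d_1,\dots,d_n)$, the two Laplacians are $\Delta=D-W$ and $\tilde\Delta=D^{-1/2}\Delta D^{-1/2}$. The smoothness measures are

$$
\Omega=\mathbf Y^T\Delta\mathbf Y,\qquad \tilde\Omega=\mathbf Y^T\tilde\Delta\mathbf Y .
$$

Throughout, the labels $Y_1,\dots,Y_n$ are i.i.d. from a fixed law with mean $\mu$, variance $v>0$ and $\mathbb EY_1^6<\infty$. (If $v=0$, there is no $z$-score.) Put $Z_i=Y_i-\mu$ and $z(Q)=(Q-\mathbb EQ)/\operatorname{sd}(Q)$. The result to be proved is the following.

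**Theorem 2.1** (Xu [2010], Theorem 4.7). *Suppose the labels are bounded, $\sum_i d_i=O(n)$ and $\sum_i d_i^2=O(n)$. Then*

*(a) $z(\Omega)\Rightarrow\mathcal N(0,1)$, provided $\sum_i d_i^7=o(n^{3/2})$ and $\sum_i d_i^{10}=o(n^2)$;*

*(b) $z(\tilde\Omega)\Rightarrow\mathcal N(0,1)$, provided $\sum_i d_i^{11/2}=o(n^{3/2})$ and $\sum_i d_i^{8}=o(n^2)$.*

We measure the distance from normality by

$$
\delta(Q)=\sup_h\,\bigl|\mathbb Eh(z(Q))-\mathbb Eh(N)\bigr|,\qquad N\sim\mathcal N(0,1),
$$

where $h$ ranges over $C^3$ functions with $h,h',h''$ bounded and $|h'''|\le1$. Smooth upper and lower approximations to the indicator of a half-line are multiples of such functions. Hence $\delta(Q)\to0$ implies $z(Q)\Rightarrow\mathcal N(0,1)$.

## 3. Motivation: Entries and rotations.

The high powers in Theorem 2.1 arise from grouping the quadratic form into one term per node. Such terms can be dependent when their nodes are two steps apart, so the estimates involve long walks in $G$. We keep one term per matrix entry. Two of these are independent unless they share a node.

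The second simplification concerns the comparison with a normal law. Take a centered random vector and rotate it toward an independent Gaussian vector with the same covariance. At every angle, the velocity is centered and uncorrelated with the position. These two facts remove the first and second order terms exactly, so no covariance error has to be estimated.

## 4. Central limit theorems for the two measures.

### 4.1. Preliminaries.

The first lemma is a Lyapunov-type bound in which absolute row sums play the role of the summands.

**Lemma 4.1.** *Let $L$ be a symmetric $n\times n$ matrix and let $r_i=\sum_j|L_{ij}|$. Suppose $Q=\mathbf Y^TL\mathbf Y$ has standard deviation $\sigma>0$. Then, for an absolute constant $C$,*

$$
\delta(Q)\le C\,\mathbb EY_1^6\;\sigma^{-3}\sum_i r_i^3 .
$$

**Proof.** Rescale $L$ so that $\sigma=1$. Let $\alpha,\beta,\eta$ range over $\{1,\dots,n\}^2$, and write $\alpha\sim\beta$ if the two pairs have a node in common. In particular, $\alpha\sim\alpha$. For $\alpha=(i,j)$ put $X_\alpha=L_{ij}(Y_iY_j-\mathbb EY_iY_j)$. Let $(N_\alpha)$ be a centered Gaussian vector, independent of $\mathbf Y$, with the same covariance matrix as $(X_\alpha)$. For $0\le\theta\le\pi/2$ define

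$$
B_\alpha=X_\alpha\cos\theta+N_\alpha\sin\theta,\qquad
A_\alpha=\frac{dB_\alpha}{d\theta}=-X_\alpha\sin\theta+N_\alpha\cos\theta .
$$

These variables have two properties.

(i) $\mathbb EA_\alpha=0$ and $\mathbb EA_\alpha B_\beta=\sin\theta\cos\theta\,(\mathbb EN_\alpha N_\beta-\mathbb EX_\alpha X_\beta)=0$.

(ii) Two subfamilies of $\{(A_\alpha,B_\alpha)\}$ that involve disjoint sets of nodes are independent. Indeed, the corresponding subfamilies of $(X_\alpha)$ are independent, so those of $(N_\alpha)$ are uncorrelated and, being jointly Gaussian, independent.

The sum $T=\sum_\alpha B_\alpha$ equals $z(Q)$ at $\theta=0$ and is standard normal at $\theta=\pi/2$. It therefore suffices to bound

$$
\frac{d}{d\theta}\mathbb Eh(T)=\sum_\alpha\mathbb E\bigl[A_\alpha h'(T)\bigr].
$$

Obtain $T_\alpha$ from $T$ by deleting the terms $B_\eta$ with $\eta\sim\alpha$, and $T_{\alpha\beta}$ by also deleting those with $\eta\sim\beta$. Put $H_\alpha=\int_0^1h''(T_\alpha+s(T-T_\alpha))\,ds$. By (ii), $A_\alpha$ is independent of $T_\alpha$, and $A_\alpha B_\beta$ is independent of $T_{\alpha\beta}$. Both $A_\alpha$ and $A_\alpha B_\beta$ have mean zero by (i), so

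$$
\begin{aligned}
\mathbb E\bigl[A_\alpha h'(T)\bigr]
&=\mathbb E\bigl[A_\alpha\,(h'(T)-h'(T_\alpha))\bigr]\\
&=\sum_{\beta\sim\alpha}\mathbb E\bigl[A_\alpha B_\beta H_\alpha\bigr]
=\sum_{\beta\sim\alpha}\mathbb E\bigl[A_\alpha B_\beta\,(H_\alpha-h''(T_{\alpha\beta}))\bigr].
\end{aligned}
\tag{1}
$$

The difference $T_\alpha+s(T-T_\alpha)-T_{\alpha\beta}$ is a combination of the deleted terms with coefficients $s$ or $1$. Since $|h'''|\le1$,

$$
|H_\alpha-h''(T_{\alpha\beta})|\le\sum_{\eta\sim\alpha\text{ or }\eta\sim\beta}|B_\eta| .
$$

Next, $\|X_\alpha\|_3\le2|L_\alpha|\,\|Y_1\|_6^2$ and $\|N_\alpha\|_3\le2\|N_\alpha\|_2\le2\|X_\alpha\|_3$. Thus $A_\alpha$ and $B_\alpha$ have $L^3$ norm at most $6|L_\alpha|\,\|Y_1\|_6^2$. Apply Hölder's inequality in (1) and sum over $\alpha$. The cases $\eta\sim\alpha$ and $\eta\sim\beta$ give the same bound by symmetry, so

$$
\Bigl|\frac{d}{d\theta}\mathbb Eh(T)\Bigr|\le 2\cdot6^3\,\mathbb EY_1^6\sum_\alpha|L_\alpha|\Bigl(\sum_{\beta\sim\alpha}|L_\beta|\Bigr)^2 .
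$$

The sum over $\alpha$ is at most

$$
\sum_{i,j}|L_{ij}|(2r_i+2r_j)^2\le8\sum_{i,j}|L_{ij}|(r_i^2+r_j^2)=16\sum_ir_i^3 .
$$

Integrating over $\theta$ completes the proof. $\square$

The second lemma bounds the variance from below without computing it.

**Lemma 4.2.** *If at least $n/4$ edges have both endpoints of degree at most $M$, then $\Omega$ and $\tilde\Omega$ have variance at least $v^2n/M^2$.*

**Proof.** Let $L$ be either Laplacian and let $Q=\mathbf Y^TL\mathbf Y$. The variables $Z_iZ_j/v$, $i<j$, are centered and orthonormal. Moreover, $\mathbb E[Y_kY_lZ_iZ_j]$ equals $v^2$ if $\{k,l\}=\{i,j\}$ and vanishes otherwise. Hence $\mathbb E[QZ_iZ_j/v]=2vL_{ij}$, and Bessel's inequality gives

$$
\operatorname{var}(Q)\ge4v^2\sum_{i<j}L_{ij}^2 .
$$

On each edge in the hypothesis, $|L_{ij}|\ge1/M$. $\square$

To apply Lemma 4.1 we need only the absolute row sums, which are

$$
r_i=2d_i\quad\text{for }\Delta,\qquad\qquad
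r_i=1+\sum_j\frac{w_{ij}}{\sqrt{d_id_j}}\le2\sqrt{d_i}\quad\text{for }\tilde\Delta .
\tag{2}
$$

### 4.2. Maximal degree conditions.

The two lemmas also recover Xu's result for graphs with a single hub (Xu [2010], Theorem 4.5). This subsection is not needed for the main theorem. Let $g(y)=(y-\mu)^2-v$.

**Theorem 4.3.** *Suppose node $k$ has degree $d_k=o(n)$ and all other degrees are at most a constant $M$. Then $z(\tilde\Omega)\Rightarrow\mathcal N(0,1)$, and*

$$
z(\Omega)=\frac{s_nV_n+d_k\,g(Y_k)}{\sqrt{s_n^2+d_k^2\operatorname{var}g(Y_1)}}+o_p(1),
\tag{3}
$$

*where $s_n\asymp\sqrt n$ is nonrandom, $V_n$ is independent of $Y_k$, and $V_n\Rightarrow\mathcal N(0,1)$.*

**Proof.** For large $n$, at least $n/2-d_k\ge n/4$ edges avoid node $k$, so Lemma 4.2 applies. For $\tilde\Delta$, (2) gives $\sum_ir_i^3=O(n+d_k^{3/2})=o(n^{3/2})$, and the first claim follows from Lemma 4.1. We prove (3) in Appendix A.1. $\square$

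When $\operatorname{var}g(Y_1)>0$, formula (3) contains Xu's three regimes. The normal term dominates if $d_k\ll\sqrt n$, the hub term dominates if $d_k\gg\sqrt n$, and both survive if $d_k\asymp\sqrt n$.

### 4.3. Degree distribution conditions.

We now prove the main theorem.

**Theorem 4.4.** *Suppose $\sum_id_i^2\le Kn$. There is a constant $C'$, depending only on $K$ and the law of the labels, such that*

$$
\text{(a)}\quad\delta(\Omega)\le C'n^{-3/2}\sum_id_i^3,
\qquad\qquad
\text{(b)}\quad\delta(\tilde\Omega)\le C'n^{-1/2}.
$$

*In particular, Theorem 2.1 holds.*

**Proof.** The number of edges touching a node of degree above $4K$ is at most $\sum_id_i^2/(4K)\le n/4$. At least $n/4$ edges remain, so by Lemma 4.2 both variances are at least $v^2n/(4K)^2$. By (2), $\sum_ir_i^3$ equals $8\sum_id_i^3$ for $\Delta$ and is at most $8\sum_id_i^{3/2}\le8Kn$ for $\tilde\Delta$. Lemma 4.1 now gives (a) and (b). Theorem 2.1 follows because $d_i^3\le d_i^7$. $\square$

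Thus the two provisos in Theorem 2.1(b) can be dropped, and those in (a) can be replaced by $\sum_id_i^3=o(n^{3/2})$. Appendix A.2 shows that, when $\sum_id_i^2=O(n)$, this last condition is also necessary unless the labels are uniform on two points.

Xu notes that the results extend to edge weights bounded above and away from zero. Our proof covers this case too. Such weights change each $|L_{ij}|$ by a factor bounded above and away from zero, which affects only the constants.

For power-law degrees, Corollary 4.8 of Xu [2010] requires an exponent above $6$ for $\Omega$ and above $5$ for $\tilde\Omega$. Both thresholds drop by three.

**Corollary 4.5.** *Let $d_1,d_2,\dots$ be i.i.d. positive integers with $\mathbb P(d_1=x)\propto x^{-\gamma}$. For almost every realization, and along any sequence of graphs with degrees $d_1,\dots,d_n$ and $n\to\infty$,*

*(a′) $z(\Omega)\Rightarrow\mathcal N(0,1)$ if $\gamma>3$;*

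*(b′) $z(\tilde\Omega)\Rightarrow\mathcal N(0,1)$ if $\gamma>2$.*

**Proof.** If $\gamma>p+1$, then $\mathbb Ed_1^p<\infty$. The strong law gives $\sum_{i\le n}d_i^p=O(n)$ and $\max_{i\le n}d_i^p=o(n)$ almost surely, and so $\sum_{i\le n}d_i^{3p/2}=o(n^{3/2})$. For (a′), take $p=2$ and use Theorem 4.4.

For (b′), take $p=1$ and choose $M$ with $\mathbb E[d_1\mathbf 1\{d_1>M\}]<1/4$. By the strong law, eventually at most $n/4$ edges touch a node of degree above $M$. The claim follows from Lemmas 4.1 and 4.2 and (2). $\square$

## 5. Conclusion.

Both central limit theorems come from the identity (1) and Bessel's inequality. In this argument the two measures differ only in their absolute row sums, which are of order $d_i$ before normalization and at most of order $\sqrt{d_i}$ after it. This accounts for Xu's observation that the normalized measure is less sensitive to hubs. Like Xu's theorems, ours concern i.i.d. labels. Randomly permuted labels do not satisfy property (ii) and are not treated here.

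## APPENDIX

Both arguments below use two facts about $\Omega$, which is the sum of $(Y_i-Y_j)^2$ over the edges. First, at most $\sum_id_i^2$ ordered pairs of edges share a node, so

$$
\operatorname{var}(\Omega)=O\Bigl(\sum_id_i^2\Bigr).
\tag{4}
$$

Second, let $\Omega_0$ be the sum over the edges avoiding node $k$. It is independent of $Y_k$, and

$$
\Omega-\mathbb E\Omega=(\Omega_0-\mathbb E\Omega_0)+d_k\,g(Y_k)+R,
\qquad R=\sum_jw_{kj}\bigl(g(Y_j)-2Z_kZ_j\bigr).
\tag{5}
$$

Given $Y_k$, the terms of $R$ are independent and centered. Hence $\mathbb ER^2=O(d_k)$.

### A.1. Proof of (3).

Delete the edges at node $k$. The remaining graph has bounded degrees and, for large $n$, at least $n/4$ edges. It may have isolated nodes, but these do not affect (4) or the two lemmas when $L=\Delta$. Therefore $s_n=\operatorname{sd}(\Omega_0)\asymp\sqrt n$ and $V_n=z(\Omega_0)\Rightarrow\mathcal N(0,1)$.

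Since $\|R\|_2=o(\sqrt n)$, the triangle inequality in (5) gives

$$
\operatorname{sd}(\Omega)=(1+o(1))\sqrt{s_n^2+d_k^2\operatorname{var}g(Y_1)} .
$$

Dividing (5) by $\operatorname{sd}(\Omega)$ proves (3). $\square$

### A.2. Necessity of the third power condition.

Suppose $\sum_id_i^2\le Kn$ and the labels are not uniform on two points, so that $g(Y_1)$ is nonconstant. Assume that $z(\Omega)\Rightarrow\mathcal N(0,1)$ but $n^{-3/2}\sum_id_i^3\not\to0$.

Let $k$ be a node of maximal degree. Then $\sum_id_i^3\le Knd_k$ and $d_k\le\sqrt{Kn}$. Also $\sigma=\operatorname{sd}(\Omega)\asymp\sqrt n$, by (4) and the proof of Theorem 4.4. Hence $d_k/\sigma\to b\in(0,\infty)$ along a subsequence. By (4), the variables $(\Omega_0-\mathbb E\Omega_0)/\sigma$ have bounded variance, so along a further subsequence they converge in law to some $U$.

By (5), $U+b\,g(Y_1)$ is standard normal when $U$ and $Y_1$ are taken independent. The theorem of Cramér [1936] states that if a sum of two independent variables is normal, then each is normal or constant. But $g(Y_1)$ is nonconstant and bounded below by $-v$, a contradiction. $\square$

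## REFERENCES

Barbour, A. D., Karoński, M. and Ruciński, A. (1989). A central limit theorem for decomposable random variables with applications to random graphs. *J. Combin. Theory Ser. B* **47** 125–145.

Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.* **41** 405–414.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* **75** 261–277.

Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. *Ann. Probab.* **16** 305–312.

Kelejian, H. H. and Prucha, I. R. (2001). On the asymptotic distribution of the Moran I test statistic with applications. *J. Econometrics* **104** 219–257.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. **1206** 167–241. Springer.

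Röllin, A. (2013). Stein's method in high dimensions with applications. *Ann. Inst. Henri Poincaré Probab. Stat.* **49** 529–549. Theorem numbering as in arXiv:1101.4454.

Ross, N. (2011). Fundamentals of Stein's method. *Probab. Surv.* **8** 210–293.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* **41** 463–501.

Stein, C. (1986). *Approximate Computation of Expectations*. IMS, Hayward, CA.

Xu, Y. (2010). An investigation of smoothness measures for semi-supervised learning on graphs. Technical Report 2010-05, Department of Statistics, Stanford University.

Zhang, X. and Cheng, G. (2014). Bootstrapping high dimensional time series. arXiv:1406.1037.

Zhu, Y. and Chen, H. (2021). Limiting distributions of graph-based test statistics on sparse and dense graphs. arXiv:2108.07446.
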